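# Causal Structural Learning from Time Series: What Acyclicity Buys

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for causal discovery from event time series sometimes assume that the graph of lagged effects is a directed acyclic graph (DAG). Time already orients these edges, so it is unclear what the assumption provides. We show that it provides computational tractability. Consider $d$ binary series, each with at most $k$ parents, whose mechanisms are arbitrary except that each lag-one effect is excitatory or inhibitory. If the graph is acyclic, we recover it from one trajectory of length $O(\log d)$ in time $O(d^2\log d)$, for every fixed $k$. No link function, faithfulness, mixing, or out-degree condition is needed. The same holds for mutually exciting series with any fixed memory. With feedback, the sample size is unchanged, but statistical query algorithms require $d^{\Omega(k/\log k)}$ queries. The reason is that feedback can be exactly invisible: for every $r$, we construct a loop of $O(r\log r)$ excitatory and inhibitory nodes in which any $r$ nodes emit independent fair coin flips forever.

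## 1 Introduction

Finding out which event streams trigger which others is a basic task in causal discovery. Wei and Xie (2023) study it for mutually exciting binary series under a generalized linear model (GLM). They assume that the lagged graph is acyclic, encourage this with a data-adaptive linear penalty, and observe large gains in simulations. Their guarantee, however, concerns the unpenalized estimator and does not use acyclicity. Elsewhere, acyclicity mainly appears as the constraint that makes structural learning difficult (Chickering et al., 2004; Zheng et al., 2018). This leaves open what a DAG prior provably contributes.

The question becomes pressing once the GLM is dropped. The general method is then to examine all $d^k$ parent sets, and noisy parities suggest that time $d^{\Omega(k)}$ is unavoidable. Giving each edge a fixed sign rules out parities, but does not make parents easy to spot. A common cause can cancel the correlation between a parent and its child. It can also give the same correlation to almost every node in the network.

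In this work, we show that acyclicity removes this difficulty and that, for statistical query algorithms, fixed signs alone do not. Let $b$ be the number of backward parents per node under the best ordering, so that $b=0$ for a DAG.

1. We give an algorithm with running time $O(d^{\max\{2,b+1\}}\log d)$. It needs no ordering as input, and the in-degree does not enter the exponent (Theorem 1 and Corollary 1).
2. We construct signed feedback networks that cannot be detected from any $r$ of their nodes (Theorem 2). Consequently, statistical query algorithms need an exponent of order $b/\log b$ (Theorem 3).

*Literature.* Convex estimators recover lagged graphs in parametric models (Hall et al., 2019; Juditsky et al., 2020). Recent guarantees for Hawkes networks rely on additive intensities (Mossel and Sridhar, 2026; Linkerhägner et al., 2026). Nonparametric methods either enumerate parent sets (Akutsu et al., 1999; Quinn et al., 2015) or assume faithfulness (Sun et al., 2015; Runge et al., 2019). A signed function of few variables is easy to learn from independent uniform inputs (Mossel et al., 2003), but here the inputs are generated by the unknown network.

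The closest results in form concern undirected models. Bresler (2015) learns bounded-degree Ising models in near-quadratic time, whereas higher-order fields face a parity lower bound (Bresler et al., 2014). Gaitonde et al. (2025) bypass that bound by observing single-site Glauber updates. Our nodes update simultaneously, and parity examples are neither signed nor dependent on feedback. To our knowledge, both sides of our separation are new.

## 2 Background

### 2.1 Problem set-up

Write $[d]=\{1,\dots,d\}$. We observe $y_t=(y_t^{(1)},\dots,y_t^{(d)})\in\{0,1\}^d$ for $1-\tau\le t\le T+\tau$, where $\tau$ is the memory depth. The values at times $t\le0$ are arbitrary, and $\mathcal H_t$ denotes the history up to time $t$. For $S\subseteq[d]\times[\tau]$, let $w_t[S]=(y^{(j)}_{t-\ell})_{(j,\ell)\in S}$. Given $\mathcal H_{t-1}$, the coordinates of $y_t$ are independent, with
$$
p_t^{(i)}:=\mathbb P\big(y_t^{(i)}=1\mid\mathcal H_{t-1}\big)=f_i\big(w_t[P_i]\big).
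$$
The functions $f_i$ are unknown. The goal is to recover the parent sets $P_i$.

**Assumption 1.** For known $k\ge1$, $\delta\in(0,1/2]$ and $\beta\in(0,1]$, every node has $|P_i|\le k$ and $\delta\le f_i\le1-\delta$. Each variable in $P_i$ changes $f_i$ by at least $\beta$ at some configuration of the others.

A network is *signed* if each $f_i$ is nondecreasing or nonincreasing in each argument. It is *excitatory* if each $f_i$ is nondecreasing. The GLM of Wei and Xie (2023), with an increasing link, is excitatory.

For $j\ne i$, draw $j\to i$ if $(j,\ell)\in P_i$ for some $\ell$. The *feedback width* is the least $b$ such that, in some ordering, each node has at most $b$ in-neighbors placed after it. Thus $b\le k$, and $b=0$ exactly for DAGs. A node may always depend on its own past.

### 2.2 Average effects and weighted residuals

The effect of setting $y_t^{(j)}$ on node $i$ at lag $\ell$ is
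$$
e_t(j,i,\ell)=\mathbb E\big[y^{(i)}_{t+\ell}\mid\mathcal H_{t-1},\,y_t^{(j)}=1\big]-\mathbb E\big[y^{(i)}_{t+\ell}\mid\mathcal H_{t-1},\,y_t^{(j)}=0\big].
$$
Let $\bar e(j,i,\ell)$ be its average over $t\in[T]$.

For a sequence $q=(q_t)$ with $q_t\in[\delta,1-\delta]$ determined by $\mathcal H_{t-1}$, define the inverse probability weighted residual (Horvitz and Thompson, 1952)
$$
z_t^{(j)}(q)=\delta\left(\frac{y_t^{(j)}}{q_t}-\frac{1-y_t^{(j)}}{1-q_t}\right).
$$
It lies in $[-1,1]$ and is $\delta^{-1}$-Lipschitz in $q_t$. Put $z_\star^{(j)}=z^{(j)}(p^{(j)})$. Conditional independence gives, for $i\ne j$ and every such $q$,
$$
\mathbb E\big[z^{(j)}_{\star,t}\,y^{(i)}_{t+\ell}\mid\mathcal H_{t-1}\big]=\delta\,e_t(j,i,\ell),
\qquad
\mathbb E\big[z^{(j)}_{\star,t}\,z_t^{(i)}(q)\mid\mathcal H_{t-1}\big]=0. \tag{1}
$$
For sequences, we write $\langle x,x'\rangle=T^{-1}\sum_{t=1}^Tx_tx'_t$ and $\|x\|^2=\langle x,x\rangle$.

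## 3 Proposed Method

By (1), a correct model for node $j$ exposes the children of $j$. Adjusting for the parents of a putative cause is also the idea behind the momentary tests of Runge et al. (2019). Our difficulty is that we do not know which fitted models are correct, and incorrect ones can produce order $d$ false candidates. We therefore alternate between fitting and a screening step that keeps candidate lists short. Both use hyperparameters $\gamma,\xi>0$ specified below.

### 3.1 Fitting on a short list

Let $\Gamma\subset[\delta,1-\delta]$ be a grid of at most $1/\xi$ points that approximates the interval within $\sqrt\xi$. A *table* is a set $S\subseteq[d]\times[\tau]$ with $|S|\le k$, together with a map $\phi:\{0,1\}^S\to\Gamma$. It predicts $q_t=\phi(w_t[S])$.

Each node keeps a list $L_i\subseteq[d]$. A set $S$ is *admissible* for $i$ if it involves at most $b$ nodes outside $L_i$. The routine $\mathrm{Fit}(i)$ minimizes
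$$
\|y^{(i)}-q\|^2+6\xi|S|
$$
over tables with admissible $S$. It stores the minimizing set $\hat P_i$ and the residual $\hat z^{(i)}=z^{(i)}(q)$. For each $S$, the best table is found by rounding cell averages to $\Gamma$.

### 3.2 Data-adaptive linear screening

**Algorithm 1.**

1. For every $i$, set $L_i=\{i\}$ and run $\mathrm{Fit}(i)$. Set $u^{(i,\ell)}=(y^{(i)}_{t+\ell})_{t\in[T]}$ for each $\ell\in[\tau]$.
2. While some $i$, $\ell$ and $j\notin L_i$ satisfy $|\langle u^{(i,\ell)},\hat z^{(j)}\rangle|\ge\gamma$, update
$$
u^{(i,\ell)}\leftarrow u^{(i,\ell)}-\gamma\,\operatorname{sign}\big(\langle u^{(i,\ell)},\hat z^{(j)}\rangle\big)\,\hat z^{(j)},
$$
add $j$ to $L_i$, and run $\mathrm{Fit}(i)$.
3. Return $\hat P_1,\dots,\hat P_d$.

**Remark 1 (Interpretation of the screening step).** Step 2 is matching pursuit (Mallat and Zhang, 1993) with a dictionary that changes as the fits improve. Each accepted candidate lowers a bounded least squares objective, so few are accepted. By the second identity in (1), subtracting a false candidate cannot erase the signal of a correctly fitted parent. Correctness therefore spreads downstream along an ordering that the algorithm never computes.

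#### 3.2.1 Selection of hyperparameters

Given a lower bound $\alpha\in(0,1]$ on the average effects, take
$$
\gamma=\frac{\delta\alpha}{2},\qquad \xi=\frac{\min\{\delta^{2k}\beta^2,\ \delta^2\gamma^2\}}{100k}.
$$

## 4 Theoretical Analysis

We first state the guarantee without sign restrictions. Only the edges themselves must have nonzero average effects.

**Theorem 1.** Suppose Assumption 1 holds and the feedback width is at most $b$. Let $\varepsilon\in(0,1)$ and
$$
T\ge C\tau\xi^{-2}\big(k\log(2d\tau)+2^k\log(1/\xi)+\log(1/\varepsilon)\big), \tag{2}
$$
where $C$ is an absolute constant. With probability at least $1-\varepsilon$, the following implication holds: if $\max_{\ell\in[\tau]}|\bar e(j,i,\ell)|\ge\alpha$ for every edge $j\to i$, then Algorithm 1 returns $\hat P_i=P_i$ for all $i$. With $M=1+\tau/\gamma^2$, the running time is always
$$
O\Big(M\tau\,T d^2+kM\big((M+b)\tau+1\big)^k\,T d^{\,b+1}\Big).
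$$

**Corollary 1.** Suppose in addition that the network is excitatory, or that it is signed and $\tau=1$. Then, with $\alpha=\beta\delta^k$, Algorithm 1 recovers all parent sets with probability at least $1-\varepsilon$. For fixed $k,\tau,\delta,\beta,\varepsilon$, it needs $T=O(\log d)$ observations and time $O(d^{\max\{2,b+1\}}\log d)$.

The proofs are in Appendix A. Bound (2) does not involve $b$, and Fano's inequality shows that order $\log d$ observations are necessary even to locate a single edge. Hence acyclicity does not change the order of the sample size in $d$. The next result explains why it changes the running time.

**Theorem 2.** For every $r\ge2$, there is a signed network with $\tau=1$ and $N=O(r\log r)$ nodes that satisfies Assumption 1 for some $k\le N$ and $\delta,\beta>0$, and has the following properties.

1. Every node has a parent, and the outgoing edges of each node share one sign.
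2. Under the stationary law, for any set $S$ of at most $r$ nodes, the variables $(y_t^{(i)})_{i\in S,\,t\in\mathbb Z}$ are independent fair bits.

No conditional independence test involving at most $r$ series can detect this network, however many lags and observations it uses. The network also has no cycles of length at most three, which are the cycles penalized by Wei and Xie (2023).

For a lower bound on more general algorithms, we use statistical queries (Kearns, 1998; Feldman et al., 2017). A query is any function $\varphi:\{0,1\}^{d\times W}\to[-1,1]$ of $W$ consecutive observations. The answer may be any number within a given tolerance of its stationary mean. Some limit on $W$ is necessary, since $\varphi$ is computationally unrestricted and a window of length $O(\log d)$ already determines the graph with high probability.

**Theorem 3.** For every $r\ge2$, there are $k=O(r\log r)$ and $\delta,\beta>0$ such that the following holds for all large $d$. Consider signed networks with $\tau=1$ that satisfy Assumption 1.

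1. The acyclic ones can be recovered with $O(d^2)$ queries, using $W=3$ and a tolerance independent of $d$.
2. Any algorithm that recovers each such network, acyclic or not, with probability at least $1/2$ needs at least $d^{r/4}/3$ queries. This holds even with $W=\lfloor\frac18\log_2d\rfloor$ and tolerance $d^{-r/8}$.

The proofs of Theorems 2 and 3 are in Appendix B. The hard networks have $b\le k$. In the query model, the best exponent for feedback width $b$ therefore lies between $\Omega(b/\log b)$ and $b+1$.

## 5 Conclusion

For signed binary time series, the DAG prior has a computational value. It permits nonparametric recovery in near-quadratic time, whereas feedback forces statistical query algorithms to an exponent within a logarithmic factor of that of exhaustive search.

Three limitations remain. Our time constants grow as $2^{O(k^2)}$ for fixed $\tau,\delta,\beta$. The lower bound is for statistical query algorithms, and its constants $\delta,\beta$ are not explicit. Finally, the hard networks use inhibition, so the complexity of purely excitatory networks with unrestricted feedback is open.

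## Appendix A. Additional Technical Details

We first establish an event that holds uniformly over tables. It therefore covers all the adaptive choices of the algorithm.

**Proposition 1.** Under Assumption 1 and (2), the following hold with probability at least $1-\varepsilon$, for all nodes $i$, all $j\ne i$, all $\ell\in[\tau]$, and all tables $q$.

- (G1) $|\langle y^{(i)}-p^{(i)},\,q-p^{(i)}\rangle|\le\xi$.
- (G2) $|\langle z_\star^{(j)},\,z^{(i)}(q)\rangle|\le\xi$.
- (G3) $|\langle z_\star^{(j)},\,y^{(i)}_{\cdot+\ell}\rangle-\delta\,\bar e(j,i,\ell)|\le\xi$.
- (G4) If $|S|\le2k$, each configuration of $w_t[S]$ occurs for at least a fraction $\delta^{|S|}/2$ of the times $t\in[T]$.

*Proof.* Let $(\mathcal F_t)$ be a filtration. Suppose $X_t$ is $\mathcal F_{t+\tau}$-measurable, $|X_t|\le2$, and $\mathbb E[X_t\mid\mathcal F_{t-1}]=0$. Along each residue class modulo $\tau+1$, the $X_t$ are martingale differences. Hoeffding's lemma within classes and Hölder's inequality across classes give
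$$
\mathbb E\exp\Big(\eta\sum_{t=1}^TX_t\Big)\le\exp\big(2\eta^2(\tau+1)T\big),\qquad \eta\in\mathbb R.
$$
Hence $|T^{-1}\sum_tX_t|>\xi$ has probability at most $2\exp(-T\xi^2/(8(\tau+1)))$.

With $\mathcal F_t=\mathcal H_t$, this applies to (G1) by the model, and to (G2) and (G3) by (1).

For (G4), let $I_t$ indicate the configuration. When $t>\tau$, we have $\mathbb E[I_t\mid\mathcal H_{t-\tau-1}]\ge\delta^{|S|}$. Take $\mathcal F_t=\mathcal H_{t-\tau}$ and $X_t=I_t-\mathbb E[I_t\mid\mathcal F_{t-1}]$ for these times, with $X_t=0$ otherwise. The frequency is then at least $(1-\tau/T)\delta^{|S|}-\xi\ge\delta^{|S|}/2$.

There are at most $(d\tau+1)^k\xi^{-2^k}$ tables and $(2d\tau+1)^{2k}$ configurations. A union bound completes the proof. ∎

**Lemma 1.** Suppose (G1)–(G4) hold and $P_i$ is admissible. Then $\mathrm{Fit}(i)$ returns $\hat P_i=P_i$ and $\|\hat z^{(i)}-z_\star^{(i)}\|\le\gamma/3$.

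*Proof.* Write $p=p^{(i)}$, and let $q$ be the chosen table, with set $S$. Compare it with the table obtained by rounding $f_i$ to $\Gamma$, whose squared distance from $p$ is at most $\xi$. Expanding both losses and using (G1),
$$
\|q-p\|^2+6\xi|S|\le5\xi+6\xi|P_i|. \tag{3}
$$
Thus $|S|\le|P_i|$ and $\|q-p\|^2\le11k\xi$.

Suppose $S$ omits a variable of $P_i$. There are two configurations of $S\cup P_i$, differing only in that variable, on which $q$ agrees and $f_i$ differs by at least $\beta$. The two squared errors sum to at least $\beta^2/2$. By (G4),
$$
\|q-p\|^2\ge\delta^{2k}\beta^2/4>11k\xi,
$$
a contradiction. Hence $S=P_i$. Finally, $\|\hat z^{(i)}-z_\star^{(i)}\|\le\sqrt{11k\xi}/\delta\le\gamma/3$. ∎

*Proof of Theorem 1.* Initially $\|u^{(i,\ell)}\|^2\le1$. Each update lowers this quantity by at least $2\gamma^2-\gamma^2=\gamma^2$. So each $u^{(i,\ell)}$ is updated at most $\gamma^{-2}$ times, its norm stays at most one, and $|L_i|\le M$.

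There are at most $dM$ updates and at most $dM$ calls to Fit. We store all screening inner products and the set of triples that pass the test. An update changes $O(d\tau)$ inner products, each costing $O(T)$. A call to Fit examines at most $d^b((M+b)\tau+1)^k$ sets, each costing $O(kT)$. This proves the time bound.

Now assume (G1)–(G4) and the condition on average effects. Fix an ordering that witnesses the feedback width. We prove by induction along it that $P_i$ is admissible for the final list $L_i$.

Let $j\to i$ with $j$ earlier than $i$, and suppose $j\notin L_i$ at termination. The last fit of $j$ used its final list. By induction and Lemma 1, $\|\hat z^{(j)}-z_\star^{(j)}\|\le\gamma/3$.

Choose $\ell$ with $|\bar e(j,i,\ell)|\ge\alpha$. The final vector $u=u^{(i,\ell)}$ equals $y^{(i)}_{\cdot+\ell}$ plus at most $\gamma^{-2}$ terms $\pm\gamma z^{(j')}(q)$. Every such $j'$ belongs to $L_i$ and so differs from $j$. By (G2) and (G3),
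$$
|\langle u,\hat z^{(j)}\rangle|\ \ge\ |\langle u,z_\star^{(j)}\rangle|-\frac\gamma3\ \ge\ 2\gamma-\xi-\frac\xi\gamma-\frac\gamma3\ >\ \gamma. \tag{4}
$$
This contradicts termination.

Hence $L_i$ contains $i$ and all earlier in-neighbors of $i$. At most $b$ in-neighbors remain, so $P_i$ is admissible. Lemma 1 gives $\hat P_i=P_i$. ∎

*Proof of Corollary 1.* Fix $(j,\ell)\in P_i$ with $j\neq i$. Fix a configuration $x$ of the other parents at which this variable changes $f_i$ by at least $\beta$.

Generate the process as $y_s^{(n)}=\mathbf 1\{U_s^{(n)}\le p_s^{(n)}\}$ with independent uniform variables. Run two copies from $\mathcal H_{t-1}$ with the same uniforms, setting $y_t^{(j)}$ to one and to zero respectively. Then $e_t(j,i,\ell)$ is the expected difference between the two values of $p^{(i)}_{t+\ell}$.

This difference has a fixed sign. In the excitatory case, the first copy dominates the second at all times. In the signed case with $\tau=1$, the two inputs of $f_i$ differ only at $j$.

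Suppose $a$ of the other parents have lag at most $\ell$, and $a'$ have larger lag. With conditional probability at least $\delta^a$, the uniforms force the first group to agree with $x$ in both copies. The second group consists of coordinates of $w_t$. By (G4), it agrees with $x$ for at least a fraction $\delta^{a'}/2$ of the times. Therefore $|\bar e(j,i,\ell)|\ge\beta\delta^{k-1}/2\ge\beta\delta^k$ on the event used to prove Theorem 1. ∎

## Appendix B. A Special Example: An Invisible Feedback Loop

We build a ring of four layers that passes around an encoded random seed. We first make the ring invisible without noise. Noise then exposes the signed effect of each parent. We show that the parameters can be adjusted so that confounding by the seed cancels all these effects exactly.

The construction uses three classical tools: limited independence from linear codes (Alon et al., 1986), resilient linear maps (Chor et al., 1985), and monotone extension from an antichain, as for slice functions (Berkowitz, 1982).

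In this appendix, states take values $\pm1$. Each node $n$ has a type $s_n$, equal to $+1$ (excitatory) or $-1$ (inhibitory). We order configurations by $x\preceq x'$ if $s_nx_n\le s_nx'_n$ for all $n$, and write $\chi_S=\prod_{n\in S}x_n$.

### B.1 Seeds and scripts

Let $m$ be the least positive integer with $(1560m+1)^{12r}\le2^{m-3}$. Then $m=O(r\log r)$ and $m>100$. The *seeds* are the elements of $\mathcal V=\mathbb F_2^m$, and $V=2^m$. The layers $\Lambda_0,\dots,\Lambda_3$ contain the following nodes.

- Each layer has $6m$ *tag* nodes.
- There are $256m$ *slots* of five nodes each. A slot has one excitatory node in $\Lambda_1$, and one node of each type in both $\Lambda_2$ and $\Lambda_3$.
- Layer $\Lambda_3$ has one excitatory *control* node.

Thus $N=1304m+1$. A seed $v$ will determine $1560m$ *raw signs*: one for each tag node, and five *presets* and one *switch* for each slot. Let $c_h(v)$ be the vector of tag signs of layer $h$. A slot is *live* at $v$ if its presets are all equal and its switch is $+1$.

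**Lemma 2.** The raw signs and the tag types can be chosen so that:

1. for uniform $v$, any $12r$ raw signs are independent and uniform;
2. for each $h$ and all $v\ne v'$, the vectors $c_h(v)$ and $c_h(v')$ are incomparable;
3. every seed has at least $4m$ live slots;
4. $c_0(0)=-\mathbf 1$ and $c_0(e_1)=\mathbf 1$, where $e_1=(1,0,\dots,0)$.

*Proof.* Let the $n$-th raw sign be $-(-1)^{g_n\cdot v+o_n}$. The vector $g_n\in\mathbb F_2^m$ has first entry one and is otherwise uniform. The offset $o_n$ is zero for tags and uniform for slots. Tag types are uniform, and all choices are independent. Property 4 always holds.

A fixed nonempty set of the $g_n$ sums to zero with probability at most $2^{1-m}$. So property 1 fails with probability at most $(1560m+1)^{12r}2^{1-m}\le1/4$.

For $v\ne v'$, each coordinate independently violates $c_h(v)\preceq c_h(v')$ with probability at least $1/4$. So property 2 fails with probability at most $4\cdot4^m(3/4)^{6m}$.

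For fixed $v$, the number of live slots is binomial with mean $256m/32=8m$. By the Chernoff bound, property 3 fails with probability at most $2^me^{-m}$. The three failure probabilities sum to less than one. ∎

A *script* $\omega$ consists of a seed $v$ and a coin in $\{\pm1\}$ for each live slot. It assigns a value to every node except the control:

- tags equal $c_h(v)$;
- the five nodes of a live slot all equal its coin;
- the nodes of any other slot equal its presets.

Let $\mathbb E_0$ refer to a uniform seed and independent fair coins. For a set $S$ of non-control nodes, put $\psi_S(v)=\mathbb E_0[\chi_S\mid v]$.

**Lemma 3.** If $1\le|S|\le2r$, then $\mathbb E_0\chi_S=0$. The functions $\psi_S$ with $|S|\le r$, including $\psi_\emptyset=1$, are linearly independent on $\mathcal V$.

*Proof.* The function $\psi_S$ depends on at most $6|S|$ raw signs. By Lemma 2, we may therefore compute these means, and the Gram matrix of these functions, as if all raw signs were independent.

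In that model the node values are independent and uniform, because a live slot merely resamples between its two equally likely constant patterns. This gives the first claim.

In the same model, suppose $\sum_S\kappa_S\psi_S=0$ almost surely. Restrict to the event that all switches are $-1$. Then $\sum_S\kappa_S\chi_S$ vanishes on the whole cube of tags and presets, so every $\kappa_S$ is zero. Hence the Gram matrix is positive definite. ∎

We next extract a label from the coins. Fix a $(2m+2)\times4m$ binary matrix such that every nontrivial linear combination of its rows has weight greater than $2r$. A random matrix fails with probability at most $2^{2m+2}(4m+1)^{2r}2^{-4m}\le1/2$, so one exists.

Apply this matrix to the first $4m$ live coins, read as bits. Given $v$, the result is uniform on $4V^2$ values and independent of any $2r$ coins. Group these values into a *label* $\lambda(\omega)$ with the probabilities below, all of which are multiples of $1/(4V^2)$. The table also defines an output seed $\operatorname{out}(\lambda,\sigma)$ for each control value $\sigma$, and a reference control mean $\theta^\circ$.

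| Label $\lambda$ | Probability $\rho_\lambda$ | $\operatorname{out}(\lambda,+1)$ | $\operatorname{out}(\lambda,-1)$ | $\theta^\circ$ |
|---|---|---|---|---|
| $\mathrm{gate}(a)$, $a\ne0$ | $\frac1{2V^2}$ | $a$ | $0$ | $0$ |
| $\mathrm{pass}(a)$, $a\ne0$ | $\frac{4V-1}{4V^2}$ | $a$ | $a$ | $-\frac1{4V-1}$ |
| $\mathrm{pass}(0)$ | $\frac{3V+1}{4V^2}$ | $0$ | $0$ | $\frac{V-1}{3V+1}$ |

If $\sigma$ has mean $\theta^\circ$ given the label, direct calculation shows that
$$
(\sigma,\operatorname{out}(\lambda,\sigma))\ \text{ is uniform on }\ \{\pm1\}\times\mathcal V. \tag{5}
$$
The independence of the label and Lemma 3 give
$$
\mathbb E_0\big[\chi_S\,\mathbf 1\{\lambda(\omega)=\lambda\}\big]=\rho_\lambda\,\mathbf 1\{S=\emptyset\},\qquad |S|\le2r. \tag{6}
$$

### B.2 Signed mechanisms

Let $\theta(\omega)\in(-1,1)$ be a free parameter for each script. We define maps $\mu_h:\{\pm1\}^{\Lambda_h}\to[-1,1]^{\Lambda_{h+1}}$, with indices modulo four. Each map first inspects a part of its input, called the *key*.

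| $h$ | Key | Valid keys | Output on a valid key |
|---|---|---|---|
| 0 | whole layer | $c_0(v)$ | tag $c_1(v)$; $0$ in live slots; presets in other slots |
| 1 | tag | $c_1(v)$ | tag $c_2(v)$; both nodes of a live slot copy its input node; presets in other slots |
| 2 | whole layer | values of a script $\omega$ | values of $\omega$ on $\Lambda_3$; $\theta(\omega)$ for the control |
| 3 | all but the control $\sigma$ | values of a script $\omega$ | $c_0(\operatorname{out}(\lambda(\omega),\sigma))$ |

On an invalid key, the output is $\mathbf 1$ if the key lies strictly above a valid key, and $-\mathbf 1$ otherwise.

**Lemma 4.** Every coordinate of $\mu_h$ is nondecreasing with respect to $\preceq$. Every value of $\mu_3$ equals $c_0(v')$ for a unique seed $v'$.

*Proof.* The valid keys form an antichain. Keys of different seeds have incomparable tags. For $h=2,3$, two scripts with the same seed differ in a live slot. That slot's two nodes in the layer have equal values and opposite types, so these keys are incomparable too. In particular, the table is well defined.

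For a fixed key, the output is nondecreasing in the remaining inputs, which are all excitatory. For $h=3$ this uses $c_0(0)=-\mathbf 1$.

Now compare two keys $x\prec x'$. If $x$ is valid or lies above a valid key, then $x'$ is invalid and has output $\mathbf 1$. Otherwise $x$ has output $-\mathbf 1$. This proves monotonicity.

The last claim follows from parts 2 and 4 of Lemma 2. ∎

Define the network by giving $\Lambda_{h+1}$ at time $t$ the conditional mean $(1-2\delta)\mu_h(x)$, where $x$ is the state of $\Lambda_h$ at time $t-1$. All conditional probabilities lie in $[\delta,1-\delta]$. By Lemma 4, every edge has the sign of its source's type.

Every coordinate of $\mu_h$ is $+1$ at the largest input and $-1$ at the smallest, so every node has a parent. Taking $P_i$ to be the variables on which the mechanism actually depends, Assumption 1 holds with $k=N$ and some $\beta>0$.

### B.3 Exact cancellation

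*Proof of Theorem 2.* A *lap* starts from a seed $v$ with law $\pi$. It draws $\Lambda_0$ with mean $(1-2\delta)c_0(v)$, and then draws $\Lambda_1,\Lambda_2,\Lambda_3$ in turn. It ends with the seed $v'$ given by Lemma 4.

Let $\sigma$ be the control value in this lap. For each set $S$ of at most $r$ non-control nodes and each $(s,a)\in\{\pm1\}\times\mathcal V$, define
$$
G_{S,s,a}(\pi,\theta,\delta)=\mathbb E\big[\chi_S\,\mathbf 1\{\sigma=s,\ v'=a\}\big]-\tfrac12\pi(a)\,\mathbf 1\{S=\emptyset\}.
$$
The map $G$ is polynomial in $(\pi,\theta,\delta)$. On the hyperplane $\sum_v\pi(v)=1$, it takes values in the linear space
$$
\mathcal Z=\Big\{G:\ \sum_{s,a}G_{\emptyset,s,a}=0\Big\}.
$$
At $\delta=0$, the lap follows a script with fair coins. So (5) and (6) give $G(\pi^\circ,\theta^\circ,0)=0$, where $\pi^\circ$ is uniform. We claim that the derivative in $(\pi,\theta)$ at this point maps onto $\mathcal Z$.

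First vary $\theta(\omega)$ in the direction $\chi_S(\omega)\mathbf 1\{\lambda(\omega)=\lambda\}$. Recall that $\mathbb P(\sigma=s\mid\omega)=(1+s\theta(\omega))/2$. Applying (6) to $S\triangle S'$, the derivative of $G_{S',s,a}$ is
$$
\tfrac12\,\rho_\lambda\,s\;\mathbf 1\{S'=S\}\;\mathbf 1\{\operatorname{out}(\lambda,s)=a\}.
$$
Within the block indexed by $S$, the label $\mathrm{pass}(a)$ thus transfers mass from $(-1,a)$ to $(+1,a)$. The label $\mathrm{gate}(a)$ transfers mass from $(-1,0)$ to $(+1,a)$. These pairs form a connected graph on $\{\pm1\}\times\mathcal V$. The $\theta$-directions therefore span all arrays whose block sums $\sum_{s,a}G_{S,s,a}$ vanish for every $S$.

It remains to control the block sums for $S\ne\emptyset$. At $\delta=0$, they equal $\sum_v\pi(v)\psi_S(v)$. By Lemma 3, a variation of $\pi$ with total mass zero can change them in any prescribed direction. This proves the claim.

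By the implicit function theorem, for every sufficiently small $\delta>0$ there is $(\pi,\theta)$ near $(\pi^\circ,\theta^\circ)$ with $G=0$. In particular, $\pi>0$ and $|\theta|<1$. Fix such parameters. Then $v'$ has law $\pi$, and the values of any $r$ nodes in the lap are uniform and independent of $v'$.

Chain laps together into a stationary sequence. Later laps depend on a given lap only through its final seed. Hence the values of any $r$ nodes in one lap are independent of all later laps. They are therefore independent fair signs across the whole sequence.

Finally, the states of $\Lambda_h$ at times $t$ split into four strands according to $t-h$ modulo four, and different strands do not interact. Four independent stationary sequences of laps form a stationary trajectory of the network. This is the unique stationary law, because all transition probabilities are positive. Property 2 follows. ∎

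### B.4 Statistical query bounds

*Proof of Theorem 3.* Take $k=N$, $\delta$ and $\beta$ from Theorem 2.

*Part 1.* Run Algorithm 1 with $b=0$ and $\alpha=\beta\delta^k$, replacing time averages by stationary expectations. Obtain each loss and screening inner product within $\xi$. Each is the mean of a bounded function of three consecutive observations.

Conditions (G1)–(G3) now hold with zero error, and (G4) holds as well. Inequality (3) remains valid, because query errors contribute at most $2\xi$. Each update lowers the squared norm by at least $\gamma^2-2\gamma\xi\ge\gamma^2/2$, so the number of updates at most doubles. The measured quantity in (4) is at least $2\gamma-\gamma/3-\xi>\gamma$. The proof in Appendix A thus applies, and uses $O(d^2)$ queries. Their ranges are bounded independently of $d$, so rescaling to $[-1,1]$ leaves a constant tolerance.

*Part 2.* We use the Fourier method of Blum et al. (1994). Embed the ring by a uniformly random injection $\iota:[N]\to[d]$, and let all other nodes be independent fair coins.

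For a query $\varphi$, let $\Delta_\iota$ be its stationary mean minus its mean under the uniform law. Then
$$
\Delta_\iota=\sum_{\emptyset\ne A\subseteq[N]\times[W]}\mathbb E_{\rm ring}[\chi_A]\;\hat\varphi(\iota A),
$$
where $\hat\varphi$ denotes the Fourier coefficients. By Theorem 2, only sets $A$ involving $s>r$ distinct nodes contribute. For each $s$, there are at most $(N2^W)^s$ such sets.

For such an $A$, the set $\iota A$ takes any given value with probability at most $\binom ds^{-1}\le(N/d)^s$. Parseval's identity gives $\mathbb E_\iota\hat\varphi(\iota A)^2\le(N/d)^s$. By Minkowski's inequality, whenever $d^{1/8}\ge2N^{3/2}$,
$$
\big(\mathbb E_\iota\Delta_\iota^2\big)^{1/2}\le\sum_{s=r+1}^N\big(N^{3/2}2^Wd^{-1/2}\big)^s\le d^{-r/4}.
$$
Consequently, $\mathbb P_\iota(|\Delta_\iota|>d^{-r/8})\le d^{-r/4}$.

Let the oracle answer with the uniform mean whenever that answer is allowed. Fix the algorithm's randomness, and consider the at most $Q$ queries it makes when it receives only uniform means. Except with probability $Qd^{-r/4}$ over $\iota$, these answers are all allowed, and the algorithm returns one fixed graph.

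A correct graph reveals $\iota([N])$ as the set of nodes that have parents. The success probability is therefore at most $Qd^{-r/4}+\binom dN^{-1}$. For large $d$, this is below $1/2$ unless $Q\ge d^{r/4}/3$. ∎
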